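# A trade-off between rounds and enquiries in multi-dimensional search

Claude

*Autonomous unpublished manuscript*

In Megiddo's search problem, a hidden point of $\mathbb R^d$ is located with respect to $n$ hyperplanes by enquiries to an oracle. We ask how many enquiries are needed if they must be made in $k$ batches. For fixed $k$ and integer coefficients of polynomial size, the exponent of $n$ tends to $2/(k+1)$ as $d\to\infty$, whereas it is $1/k$ on the line and in the plane. The lower bound applies to randomized algorithms and, in high enough dimension, to polynomial enquiries of any fixed degree. The upper bound extends to real coefficients at a cost polylogarithmic in a condition number. For unrestricted real coefficients the exponent remains open.

*Key words:* Multi-dimensional search, parallel decision tree, random sampling, weak $\varepsilon$-net.

## 1. Introduction

In [11], Megiddo considered the following problem. We know $n$ affine functions on $\mathbb R^d$ and want their signs at a hidden point $x_0$. An oracle reports the sign at $x_0$ of any affine function we submit, and each submission is an *enquiry*. Megiddo found a fixed fraction of the signs with a number of enquiries depending only on $d$. Dyer and Frieze [5], using Clarkson's sampling method [4], found half of them with $O(d^3\log d)$ enquiries. Hopkins et al. [9] find all of them, with small probability of error, using $O(d\log^2 d\log n)$.

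The search in [5] has two phases. The enquiries of the first are the sampled hyperplanes, and can be made simultaneously. Those of the second, which place $x_0$ in a simplex, are made one after another. This suggests asking what is lost if all enquiries must be made in $k$ batches, or *rounds*, as in Valiant's model for comparison problems [12]. On the line, $\Theta(n^{1/k})$ enquiries are needed to find all the signs. In $\mathbb R^d$, cuttings [3] give $O(n^{d/(d+k-1)})$, and we know of no earlier lower bound with exponent above $1/k$. Thus the dimension might be irrelevant, or it might make any fixed number of rounds almost useless.

In this note we show that, for integer data, neither is the case. Let $F_k(n,d)$ be the worst-case number of enquiries needed in $k$ rounds when the coefficients are integers of absolute value at most $n$. For fixed $k$, fixed large $d$ and $n\to\infty$,

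$$n^{\frac{2}{k+1}\left(1-O(k/\sqrt d)\right)}\;\le\; F_k(n,d)\;\le\; n^{\frac{2}{k+1}}(d\log n)^{O(1)}. \tag{1.1}$$

So a batch of $m$ enquiries divides the number of unknown signs by about $m$ on the line, but only by about $\sqrt m$ in high dimension. We also show that, for such data, this loss occurs at most $d-2$ times, however many rounds are used.

The main result is the lower bound, proved in Section 2. It uses the quadratic lift of a grid, which we borrow from Erickson [8] and from Bhore, Browne and Zheng [2]. The latter proved with it that weak $\varepsilon$-nets for *points* can have polynomially superlinear size. Their observation that a point outside the lifted set serves few hyperplanes has a counterpart in Lemma 2.2. We need in addition a hidden point that puts arbitrary enquiries in this position, and does so afresh in every round.

The upper bound, in Section 3, follows Kane, Lovett, Moran and Zhang [10] in inferring signs from comparisons. For integer data the exponent in (1.1) can also be derived from their work by sampling. What we add there is the extension to real data and the bound of $d-2$ on the number of losses. Section 4 treats polynomial enquiries, and weak $\varepsilon$-nets for hyperplanes.

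## 2. The search problem in rounds

Let $S$ be a list of $n$ affine functions on $\mathbb R^d$. The answer to an enquiry $P$ is $\operatorname{sign}P(x_0)\in\{-1,0,1\}$. We assume that no member of $S$, and no enquiry, is identically zero. In a *$k$-round algorithm*, each batch may depend on $S$, on the answers to earlier batches, and on random bits. Only enquiries are counted, and $m$ denotes their largest possible total.

The *cell* of a run is the set of points that would have given the same answers as $x_0$. A function is *determined* if its sign is constant on the cell. We consider three tasks.

- *Location:* determine every member of $S$.
- *$\varepsilon$-search:* determine all but at most $\varepsilon n$ members.
- *Feasibility:* decide whether $h(x_0)\ge0$ for all $h\in S$.

Implied constants may depend on $k$ and, in lower bounds, on the dimension.

**Theorem 2.1.** *Let $k\ge1$, $q\ge k+4$, $d\ge q(q+1)/2$ and $\theta=1-(k+3)/q$.*

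(a) *For every large $n$ there is a list of at most $n$ linear functions on $\mathbb R^d$, with integer coefficients of absolute value at most $n$, such that any $k$-round algorithm deciding feasibility with error probability at most $\frac13$ makes $\Omega(n^{2\theta/(k+1)})$ enquiries.*

(b) *For every small $\varepsilon$ there is a list, with integer coefficients bounded by a polynomial in $1/\varepsilon$, such that any $k$-round algorithm that always completes an $\varepsilon$-search makes $\Omega(\varepsilon^{-2\theta/k})$ enquiries.*

We give the construction first. Surplus coordinates can be set to zero, so we identify $\mathbb R^d$ with the space $X$ of quadratic forms on $\mathbb R^q$. Let $M$ and $N$ be positive integers. Let $U$ contain one of $\pm u$ for each primitive integer vector $u\in[-N,N]^q$. Our functions are

$$h_u(x)=x(u)\qquad(u\in U).$$

They are linear in $x$, with integer coefficients $u_iu_j$. There are at most $(3N)^q$ of them.

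**Lemma 2.1.** *Let $K\ge1$ and $N^{q-t-1}\ge2K(2qM)^t$. Then any $t$ vectors in $\{1,\dots,M\}^q$ are all orthogonal to some $K$ or more members of $U$.*

**Proof.** Classify the points of $\{0,\dots,N\}^q$ by their inner products with the $t$ vectors. Some class has at least $N^q/(2qNM)^t\ge2KN$ points. Fix a point $w$ in it. A line through $w$ contains at most $N$ other points of the class, so the class meets at least $(2KN-1)/N\ge K$ such lines away from $w$. Their directions give the required members of $U$. □

Let $N$ be the least integer with $N^{q-k-1}\ge2M(2qM)^k$. We choose the hidden point as follows.

*Step 0.* Choose $s_1,\dots,s_k$ independently and uniformly from $\{1,\dots,M\}^q$. Let $A$ be the set of $u\in U$ orthogonal to all of them. By Lemma 2.1, $|A|\ge M$.

*Step 1.* Choose $u^*\in A$ and $\sigma\in\{-1,1\}$ independently and uniformly.

*Step 2.* Let $g_1,g_2,\dots$ be the following list of quadratic forms in $v$. For $j=1,\dots,k$ in turn comes *layer $j$*, consisting of

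$$(s_j\cdot v)^2,\quad (s_j\cdot v)v_1,\quad\dots,\quad(s_j\cdot v)v_q .$$

The list ends with the two forms

$$|u^*|^2|v|^2-(u^*\cdot v)^2,\qquad \sigma|v|^2 .$$

*Step 3.* Put $x_0=\sum_i\eta^ig_i$, where $\eta>0$ is small.

Write an enquiry as $P(x)=P_0+Q(x)$ with $Q$ linear. For all sufficiently small $\eta$, its answer is the sign of the first nonzero term of $P_0,Q(g_1),Q(g_2),\dots$, or $0$ if there is none. We call this the *limiting answer*.

Call $P$ *simple* if $P(x)=c\,x(v)$ for some $c\ne0$ and some real vector $v\ne0$. Then

$$\text{the limiting answer to }x(v)\text{ is }\sigma\text{ if }v\text{ is parallel to }u^*,\text{ and }+1\text{ otherwise.}\tag{2.1}$$

Indeed, if $j$ is least with $s_j\cdot v\ne0$, then the first nonzero term is $(s_j\cdot v)^2$. If there is no such $j$, all layers vanish at $v$ and the last two forms decide. In particular, for small $\eta$, the point $x_0$ is feasible exactly when $\sigma=1$.

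We run the algorithm against a *simulated oracle*. This answers a simple enquiry $c\,x(v)$ with $\operatorname{sign}c$. It answers any other enquiry of round $j$ with the sign of the first nonzero term arising from $P_0$ and layers $1,\dots,j$, or with $0$ if there is none. (We may assume that the algorithm is defined, and makes at most $m$ enquiries, for every sequence of answers.) In the simulated run, the enquiries of round $j$ depend only on the random bits and $s_1,\dots,s_{j-1}$. No part of the run depends on $u^*$ or $\sigma$.

Let FAILURE be the event that, for some $j$, a non-simple enquiry of round $j$ vanishes on the linear span of layer $j$. Call $u\in A$ *exposed* if some simple enquiry has its vector $v$ parallel to $u$. By (2.1), if FAILURE does not occur and $u^*$ is not exposed, then every simulated answer is the limiting answer.

**Lemma 2.2.** *In the simulated run, $\Pr(\mathrm{FAILURE})\le m/M^2$, and the expected number of exposed vectors is at most $m/M$.*

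**Proof.** A subspace of $\mathbb R^q$ of codimension $c$ contains $s_j$ with probability at most $M^{-c}$, since some $q-c$ coordinates of its points determine the others. Condition on the random bits and $s_1,\dots,s_{j-1}$. This fixes the enquiries of round $j$.

Identify $Q$ with the symmetric matrix for which $Q\big((a\cdot v)(b\cdot v)\big)=a^{\mathrm T}Qb$. Then $P$ vanishes on the span of layer $j$ exactly when $P_0=0$ and $Qs_j=0$. If $P_0=0$ and $P$ is not simple, then $Q$ has rank at least two. So $Qs_j=0$ with probability at most $M^{-2}$.

A simple enquiry exposes at most one vector, and can do so only if $s_j\cdot v=0$. This has probability at most $M^{-1}$. Summing over the enquiries gives both bounds. □

**Proof of Theorem 2.1.** (a) The output of the simulated run is independent of $\sigma$, so it is correct with probability at most $\frac12$. Since $u^*$ is uniform in a set of size at least $M$, it is exposed with probability at most $m/M^2$. Hence the limiting run differs from the simulated run with probability at most $2m/M^2$. As $\eta\to0$, the probability that the true run differs from the limiting run tends to zero. It follows that $\frac23\le\frac12+2m/M^2$, that is, $m\ge M^2/12$.

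Now $N=\Theta(M^{(k+1)/(q-k-1)})$. Take the largest $M$ with $(3N)^q\le n$. Then $M^2=\Omega(n^{2(q-k-1)/(q(k+1))})$, which is at least the claimed bound.

(b) Suppose that $m\le M^2/8$. By Lemma 2.2 and Markov's inequality, some simulated run avoids FAILURE and exposes fewer than $M/2$ vectors. Let $u\in A$ be unexposed. For small $\eta$, the two points built with $u^*=u$ and $\sigma=\pm1$ both produce this run, and they give $h_u$ opposite signs. So more than $M/2$ functions are undetermined.

Take the largest $M$ with $\varepsilon\le M/(2(3N)^q)$. An $\varepsilon$-search then needs $m>M^2/8$, and $M=\Omega(\varepsilon^{-(q-k-1)/(qk+k+1)})$. Finally,

$$\frac{q-k-1}{qk+k+1}\ge\frac{q-k-1}{k(q+2)}\ge\frac\theta k.\qquad □$$

Observe that $\eta$ depends on the algorithm. The coefficients of $S$ are short integers, but, as in [5, 11], $x_0$ is an arbitrary real point.

## 3. A matching algorithm

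We now allow real coefficients, and regard the members of $S$ as vectors in $\mathbb R^{d+1}$. Let $\kappa\ge1$ be the least number with the following property: whenever a member of $S$ is a linear combination of linearly independent members, all the coefficients have absolute value at most $\kappa$. This is the circuit imbalance measure [6]. It does not increase on passing to a sublist. For integer coefficients of $L$ bits, Cramer's rule gives $\log\kappa=O(d(L+\log d))$.

Suppose $d\ge2$, and put

$$\gamma=1+\frac1{d+3},\qquad J=1+\left\lfloor\frac{\log((d+1)\kappa)}{\log\gamma}\right\rfloor,\qquad g=(d+1)J,\qquad t=(d+2)g+d+1 .$$

Thus $\gamma^J>(d+1)\kappa$ and $t=O(d^3\log(d\kappa))$. Fix a basis $B\subseteq S$ of the span of $S$. Given $0<\varepsilon\le1$, a round consists of Step 0 followed by either Step 1 or Step 1′.

*Step 0.* Draw a list $R$ of $r=\lceil C(t/\varepsilon)\log(t/\varepsilon)\rceil$ members of $S$, independently and uniformly. Here $C$ is a large absolute constant.

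*Step 1.* Ask $h$ and $h\pm\gamma h'$ for all $h,h'\in R$.

*Step 1′.* Ask $b$, $b\pm b'$, $h$ and $h\pm\gamma^jb$ for all $b,b'\in B$, $h\in R$ and $|j|\le J$.

Step 1 makes $O(r^2)$ enquiries and Step 1′ makes $O(gr)$. The use of a reference function in Step 1′ is adapted from [9].

The analysis follows [4, 5], with the following objects in place of simplices. A *certificate* is a list of $t$ positions in $R$, repetitions allowed. Each carries one of the labels $0$, "small" or $(\pm,i)$, where $1\le i\le g$. Its *region* is the set of points $x$ at which

- the entries labelled $0$ vanish;
- the entries labelled $(\pm,i)$ have the indicated sign;
- any two entries $h,h'$ with the same index $i$ satisfy $|h(x)|\le\gamma|h'(x)|$.

The certificate *covers* a function that has constant sign on the region, or that lies in the span of the entries labelled "small". We call $R$ *good* if every certificate covering all of $R$ covers all but at most $\varepsilon n$ members of $S$.

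**Lemma 3.1.** *$R$ is good with probability at least $\frac12$.*

**Proof.** There are at most $(r(2g+2))^t$ choices of positions and labels. Fix one, and condition on the functions drawn at these positions. If more than $\varepsilon n$ members of $S$ are uncovered, the other draws miss all of them with probability at most $e^{-\varepsilon(r-t)}$. Since $2g+2\le t$, we have $(r(2g+2))^te^{-\varepsilon(r-t)}\le\frac12$ when $C$ is large. □

Goodness does not depend on $x_0$. As only enquiries are counted, we may fix a good sample and obtain a deterministic algorithm.

**Theorem 3.1.** *Let $d\ge2$ and let $k$ be fixed. There are deterministic $k$-round algorithms for*

(a) *location, with $n^{1/(k-\ell/2)}(d\log(\kappa n))^{O(1)}$ enquiries, where $n\ge2$ and $\ell=\min\{k-1,d-2\}$;*

(b) *$\varepsilon$-search, with $\varepsilon^{-1/(k-\ell/2)}(d\log(\kappa/\varepsilon))^{O(1)}$ enquiries, where $\varepsilon\le\frac12$ and $\ell=\min\{k,d-2\}$.*

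*In particular the exponents are at most $2/(k+1)$ and $2/k$ respectively, and both are $1/k$ when $d=2$.*

**Proof.** We keep the undetermined functions in classes, starting with the single class $S$. In each round, apply Lemma 3.2 below to every class, always with the same parameter $w$. After $j$ rounds there are at most $2^j$ classes.

A class of the second kind arises only from a class of rank at least $4$, and has smaller rank. The initial rank is at most $d+1$, so this happens at most $\min\{j,d-2\}$ times in the history of any class. Every class therefore has at most $n\,w^{-j+\min\{j,d-2\}/2}$ members.

For (a), take $w=n^{1/(k-\ell/2)}$. After $k-1$ rounds at most $2^{k-1}w$ functions remain, and we ask them all in the last round. For (b), take $w=(2^k/\varepsilon)^{1/(k-\ell/2)}$. □

**Lemma 3.2.** *Let $S$ have rank $\rho$, and let $w\ge1$. There is one round of $O(wt^2\log^2(tw))$ enquiries after which the undetermined functions can be divided into two known classes. The first has at most $n/w$ members. The second has at most $n/\sqrt w$ members and rank less than $\rho$, and is empty if $\rho\le3$.*

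**Proof.** We perform Step 1 on a good sample for $\varepsilon=w^{-1/2}$ and, simultaneously, Step 1′ on a good sample for $\varepsilon=w^{-1}$. The number of enquiries is as stated.

Both steps use the following fact. Take any finite group of functions that are nonzero at $x_0$, and change signs so that they are positive there. Choose a simplex of maximum volume, within their affine hull, whose vertices belong to the group. Its vertex set $K$ has at most $d+2$ members. By maximality, every $f$ in the group can be written as $\sum_{h\in K}\lambda_hh$ with $\sum\lambda_h=1$ and $|\lambda_h|\le1$. If at some point $x$ all members of $K$ have values in $[\mu,\gamma\mu]$, with $\mu>0$, then

$$f(x)\ge\mu-(d+2)(\gamma-1)\mu>0.\tag{3.1}$$

So $d+2$ entries with a common index cover the whole group.

Consider Step 1. Order the members of $R$ that are nonzero at $x_0$ by increasing $|h(x_0)|$, and select each one that is independent of those already selected. At most $d+1$ are selected. If $e$ is the last function selected up to and including $h$, then $h$ is a combination of selected functions no later than $e$. Hence

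$$|e(x_0)|\le|h(x_0)|\le(d+1)\kappa\,|e(x_0)|.$$

These members of $R$ therefore fall into at most $g$ groups, within each of which the absolute values at $x_0$ differ by a factor less than $\gamma$. Take the set $K$ from each group, and give the label $0$ to a basis for the members of $R$ that vanish at $x_0$. By (3.1), the resulting certificate covers $R$. Its region contains the cell, since each defining condition holds at $x_0$ and is decided by the answers. No entry is "small", so at most $n/\sqrt w$ functions are undetermined.

Now consider Step 1′. The answers identify a member $b\in B$ maximizing $\mu=|b(x_0)|$. If $\mu=0$, every function is determined. Otherwise $|h(x_0)|<\gamma^J\mu$ for all $h\in S$. Let $W$ be the span of those $h\in R$ with $|h(x_0)|<\gamma^{-J}\mu$. The answers identify $W$. Moreover $\dim W<\rho$, since otherwise $b$ would be a combination of independent such functions, giving $\mu<(d+1)\kappa\gamma^{-J}\mu<\mu$.

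The other members of $R$ fall into the $2J$ groups given by $\gamma^j|b|\le|h|<\gamma^{j+1}|b|$, and these inequalities hold throughout the cell. Take the set $K$ from each group, and label as "small" a basis of $W$ drawn from $R$. This certificate covers $R$, and its region contains the cell. Hence at most $n/w$ undetermined functions lie outside $W$. They form the first class, and the undetermined functions in $W$ form the second.

Finally, let $\rho\le3$, so that $\dim W\le2$. Then the signs of at most two members of $R\cap W$ imply the signs of all its members. If some member vanishes at $x_0$, extend it to a basis of $W$ drawn from $R$. If none does, change signs to make them all positive at $x_0$. They then lie in an open half-space of $W$, and hence in the cone generated by at most two of them. Use these members, labelled $0$ or with new indices as appropriate, in place of the "small" entries. (There is room, as $2J+2\le g$.) At most $n/w$ functions are then undetermined, and we put them all in the first class. □

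Theorems 2.1(a) and 3.1(a) give (1.1). More generally, the exponent $2/(k+1)$ is attained for all real data with $d$ and $\log\kappa$ both $n^{o(1)}$.

## 4. Two variations

The algorithm of Section 3 only ever compares two of the given functions. One might hope to do better with nonlinear enquiries, such as minors of the hidden quadratic form. We show first that no fixed degree improves the limiting exponent.

**Theorem 4.1.** *Fix $k,D\ge1$ and $\delta>0$, and allow as enquiries all real polynomials of degree at most $D$. If $d$ is large enough in terms of $k$, $D$ and $\delta$, then Theorem 2.1(a) holds with the bound $\Omega(n^{2/(k+1)-\delta})$, the constant now depending also on $D$ and $\delta$.*

For $s\in\mathbb R^q$, let $G(s)\subseteq X$ be the space of forms $(s\cdot v)(a\cdot v)$, $a\in\mathbb R^q$. We need a replacement for the rank argument of Lemma 2.2.

**Lemma 4.1.** *Let $P\ne0$ be a polynomial on $X$ of degree at most $D$ with no simple factor. Let $c=D(D+1)$ and $p\ge c$, and let $s_1,\dots,s_p$ be independent and uniform in $\{1,\dots,M\}^q$. Then*

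$$\Pr\big(P\text{ vanishes on }G(s_1)+\dots+G(s_p)\big)\le2^pM^{-2(p-c)}.$$

**Proof.** Let $F\ne0$ be a polynomial of degree at most $D$ on a vector space $Z$, and let $G$ be a subspace of $Z$. Expand

$$F(z+\tau y)=\sum_i\tau^iF_i(z,y)\qquad(z\in G,\ y\in Z).$$

Let $e=e(F,G)$ be least with $F_e\not\equiv0$. Thus $e\ge1$ exactly when $F$ vanishes on $G$, and $e$ cannot increase when $G$ is enlarged. Let $T(F,G)$ be the set of $w\in Z$ for which $F_e(z,y+w)=F_e(z,y)$ identically. This is a subspace, because a polynomial with period $w$ is constant in the direction $w$. It is proper when $e\ge1$, because $F_e$ is homogeneous of degree $e$ in $y$.

Comparing coefficients of $\tau^e$ in $F(z+\tau(y+w))=F((z+\tau w)+\tau y)$ shows that $G\subseteq T(F,G)$. If $G\subseteq G'$ and $e$ is unchanged, then the polynomial $F_e$ for $G$ is a restriction of that for $G'$. Hence

$$G\subseteq G'\ \text{ and }\ e(F,G')=e(F,G)\quad\Longrightarrow\quad G'\subseteq T(F,G')\subseteq T(F,G).\tag{4.1}$$

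For a subspace $T$ of $X$, the set $\Sigma(T)=\{s:G(s)\subseteq T\}$ is the common kernel of the symmetric matrices that annihilate $T$. It has codimension at least two unless $T$ is $X$ or one of the hyperplanes $Z_v=\{x:x(v)=0\}$.

Put $G_i=G(s_1)+\dots+G(s_i)$, with $G_0=\{0\}$. While $P$ vanishes on $G_i$, let $e_i=e(P,G_i)$ and $T_i=T(P,G_i)$, and distinguish two cases.

(i) If $T_i$ is not of the form $Z_v$, put $f_i=0$ and $T_i^*=T_i$.

(ii) If $T_i=Z_v$, then $G_i\subseteq Z_v$. The restriction $F$ of $P$ to $Z_v$ is nonzero, since $P$ has no simple factor, and it vanishes on $G_i$. Put $f_i=e(F,G_i)\ge1$ and $T_i^*=T(F,G_i)$, which is a proper subspace of $Z_v$.

In both cases $\Sigma(T_i^*)$ has codimension at least two, and depends only on $s_1,\dots,s_i$.

Suppose that $P$ vanishes on $G_{i+1}$. We claim that $(e_{i+1},f_{i+1})\le(e_i,f_i)$ lexicographically, with equality only if $s_{i+1}\in\Sigma(T_i^*)$. We may assume that $e_{i+1}=e_i$, so that $G_{i+1}\subseteq T_{i+1}\subseteq T_i$ by (4.1). In case (i), $T_{i+1}$ is not of the form $Z_v$ either, so $f_{i+1}=0$ and $G_{i+1}\subseteq T_i^*$. In case (ii), either $T_{i+1}\ne Z_v$ and $f_{i+1}=0<f_i$, or $T_{i+1}=Z_v$ and $f_{i+1}\le f_i$. In the latter event, equality gives $G_{i+1}\subseteq T_i^*$, by (4.1) applied to $F$. This proves the claim.

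The pair $(e_i,f_i)$ has at most $c$ possible values. So if $P$ vanishes on $G_p$, then $s_{i+1}\in\Sigma(T_i^*)$ for at least $p-c$ values of $i$. Given the earlier vectors, each of these events has probability at most $M^{-2}$. There are at most $2^p$ choices for the set of values of $i$. □

**Proof of Theorem 4.1.** Replace every enquiry by its irreducible factors over $\mathbb R$. This multiplies $m$ by at most $D$, and each enquiry is now either simple or without simple factors. We make three changes to Section 2.

First, each layer is built from $p$ independent vectors, each contributing its $q+1$ forms in the same order as before. Second, $N$ is the least integer with $N^{q-kp-1}\ge2M^p(2qM)^{kp}$, so that $|A|\ge M^p$ by Lemma 2.1. Third, $x_0=\sum_i\eta^{(D+1)^i}g_i$.

Consider $P(\sum_i\tau_ig_i)$ as a polynomial in the $\tau_i$, and substitute $\tau_i=\eta^{(D+1)^i}$. Distinct monomials of degree at most $D$ give distinct powers of $\eta$. A monomial in $\tau_1,\dots,\tau_i$ gives a lower power than any monomial containing a later variable. So if $P$ does not vanish on the span of layer $j$, its limiting answer depends only on layers $1,\dots,j$. The simulated oracle returns this answer to a non-simple enquiry of round $j$, and returns $0$ if $P$ does vanish there. Statement (2.1) is unchanged.

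By Lemma 4.1, a non-simple enquiry causes FAILURE with probability at most $2^pM^{-2(p-c)}$. A simple enquiry exposes a vector with probability at most $M^{-p}$, and hence exposes $u^*$ with probability at most $M^{-2p}$. As before, $m=\Omega(M^{2(p-c)})$. Taking the largest $M$ with $(3N)^q\le n$, the exponent of $n$ is

$$\frac2{k+1}\Big(1-\frac cp\Big)\Big(1-\frac{kp+1}q\Big).$$

Choose $p$, and then $q$, sufficiently large. □

Our second variation concerns a single round. A *weak $\varepsilon$-net* for $n$ hyperplanes is a set of hyperplanes, one of which meets any given convex set that meets more than $\varepsilon n$ of the $n$. Such nets underlie the theorem of Alon and Kalai [1] on hyperplane transversals, and cuttings provide them with size $O(\varepsilon^{-d})$.

The enquiries of a one-round $\varepsilon$-search form such a net, because a convex set missing all of them lies in an open cell. Suppose that $d$ is fixed and the coefficients are integers of $O(\log(1/\varepsilon))$ bits. Then Theorem 3.1(b) gives nets of size $\varepsilon^{-2}\log^{O(1)}(1/\varepsilon)$ in every dimension, and $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ in the plane. The run found in the proof of Theorem 2.1(b) has no zero answers, so that proof also shows that the exponent $2$ cannot be lowered for all $d$.

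This contrasts with nets for points. For data of the same precision, their exponent is at least $\sqrt{d/2}-O(1)$ [2]. We finish by showing that, for hyperplanes, the exponent already exceeds $1$ in dimension three. As in the three-dimensional example of [2], we lift a grid of Elekes [7].

**Theorem 4.2.** *For every small $\varepsilon$ there is a set of planes in $\mathbb R^3$, with integer coefficients bounded by a polynomial in $1/\varepsilon$, for which every weak $\varepsilon$-net has $\Omega(\varepsilon^{-3/2})$ members.*

**Proof.** Take the $2K^3$ points $(a,b)\in\{1,\dots,K\}\times\{1,\dots,2K^2\}$, and the $K^3$ lines $b=\lambda a+\nu$ with integers $1\le\lambda\le K$ and $1\le\nu\le K^2$. Each line contains $K$ points, and each point is on at most $K$ lines.

Apply a projective transformation after which the points are finite and differ from the origin, and each line has an equation $\alpha a+\beta b=1$. We require also that, in the $(\alpha,\beta)$-plane,

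(i) no two of the lines are collinear with $(0,0)$;

(ii) no five of them, with no three collinear, lie on a conic through $(0,0)$.

The point $(0,0)$ represents the line sent to infinity. So these are polynomially many algebraic conditions of bounded degree, each of which holds generically. An integer matrix with entries $K^{O(1)}$ will therefore do.

Regard $x\in\mathbb R^4$ as the polynomial $x(a,b)=x_1a+x_2b+x_3a^2+x_4b^2$. For each of our points $u$, put $h_u(x)=x(u)$. Our planes are $h_u=0$ in the space $x_4=1$. Suppose that $m$ further planes are given. Write them as linear functionals $Q$ on $\mathbb R^4$, and add the functional $x_4$ to the list.

The polynomials $x$ that vanish on a line $\ell=(\alpha,\beta)$ are the multiples of

$$g_\ell=(1-\alpha a-\beta b)(\alpha a-\beta b).$$

Hence restriction to $\ell$ maps $\mathbb R^4$ onto the space of polynomials of degree at most two on $\ell$. Also

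$$Q(g_\ell)=Q_1\alpha-Q_2\beta-Q_3\alpha^2+Q_4\beta^2 .$$

Suppose that this vanishes for five of our lines. By (ii), three of them are collinear in the $(\alpha,\beta)$-plane. By (i), they satisfy an equation $\alpha a_0+\beta b_0=1$ with $(a_0,b_0)\ne(0,0)$. So $1-\alpha a_0-\beta b_0$ divides $Q(g_\ell)$. As there is no constant term and no term in $\alpha\beta$, the other factor is a multiple of $\alpha a_0-\beta b_0$. Thus $Q$ is a multiple of evaluation at $z_Q=(a_0,b_0)$. By (i), the other factor vanishes for at most one of our lines.

Consequently each $Q$ has at most four *exceptional* lines, and for any other line $\ell$ with $Q(g_\ell)=0$, the functional $Q$ is a multiple of evaluation at $z_Q\in\ell$. Mark all the points $z_Q$. At most $4(m+1)$ lines are exceptional, and at most $2(m+1)$ have $K/2$ or more of their $K$ points marked. If $6(m+1)<K^3$, some line $\ell$ is of neither kind.

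Choose $y_0\in\mathbb R^4$ equal to $1$ on $\ell$. For each unmarked point $u$ of our set on $\ell$, choose $y_u$ negative at $u$ and positive at every $z_Q$ on $\ell$. For small $\eta>0$, each $Q$ has a single nonzero sign on the convex hull of $g_\ell+\eta y_0$ and the points $g_\ell+\eta y_u$. On the other hand, each such $h_u$ changes sign on this hull. Dividing by $x_4$ gives a convex set in $\mathbb R^3$ that misses the $m$ planes and meets more than $K/2$ of our $2K^3$ planes. Take $K=\lfloor(4\varepsilon)^{-1/2}\rfloor$. □

Two questions remain. For coefficients of $O(\log(1/\varepsilon))$ bits, the one-round exponent in $\mathbb R^3$ lies between $\frac32$ and $2$, and we have not determined it. We also do not know whether the dependence on $\kappa$ can be removed from Theorem 3.1.
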